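# Input Design for System Identification: Approximation Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an efficient algorithm can approach the best single finite-length input for identifying a linear, possibly time-varying, system. The criterion is D-, E- or A-optimality at a given nominal model. For a fixed number of parameters and a fixed model order, we give a deterministic fully polynomial-time approximation scheme. It allows symmetric amplitude constraints and power constraints on both input and output. If only the number of parameters is fixed and only the input amplitude is constrained, a randomized algorithm attains every ratio below $2/\pi$, and every ratio above $2/\pi$ is NP-hard. If the number of parameters is unrestricted, every constant ratio is NP-hard, even for D-optimal design of a scalar FIR model with time-varying amplitude bounds. The first two algorithms rest on a decomposition of the information matrix that turns additive approximations into multiplicative ones, with no assumption on conditioning.

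## I. Introduction

An identification experiment is often run once, for a limited time, within hard limits on the input and output. The designer wants the admissible signal that makes the Fisher information matrix largest. For long experiments under power constraints, this is a convex problem in the input spectrum [2], [3]. With a finite horizon and amplitude limits it is nonconvex.

Manchester [1] posed the finite-horizon problem in a form that covers time-varying and multivariable systems, and proposed a semidefinite relaxation. He showed that randomized rounding recovers $2/\pi$ of the relaxed information matrix in expectation. He also stated that the relaxation is within $2/\pi$ of the optimum for every nonnegative concave criterion, and he considered uniform guarantees unlikely under output constraints.

The statement about concave criteria is incorrect (Example 1). Its proof takes a supporting affine function at the optimal input and assumes that the same input maximizes this function, which can fail on a nonconvex set. Later guarantees concern linear criteria [4], collections of experiments on FIR models [5], or discrimination among finitely many models [6]. What can be guaranteed for one input under the classical criteria has, to our knowledge, remained open.

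The answer depends on the number $N$ of parameters and the model order $\nu$.

1. **Fixed $N$ and $\nu$.** Ratio $1-\varepsilon$ is attainable in time polynomial in the size of the data and $1/\varepsilon$. This holds under symmetric amplitude constraints and power constraints on input and output, and needs neither stability nor a long horizon (Theorem 2).
2. **Fixed $N$, arbitrary order.** Under input amplitude constraints, the approximation threshold is $2/\pi$ (Theorems 3 and 5).
3. **Arbitrary $N$.** Under input amplitude constraints, every constant ratio is NP-hard for D-optimality, while a randomized algorithm attains $N^{-O(1)}$. For E- and A-optimality, even exponentially small ratios are NP-hard (Theorems 4 and 5).

### A. Approximation with Several Quadratic Objectives

For one parameter, the task is to maximize a positive semidefinite form over a cube. Nesterov [7] obtained the ratio $2/\pi$, and Briët, Regev and Saket [8] proved it optimal. For a fixed number of scalar objectives, the closest work is the simultaneous Max-Cut algorithm of Bhangale et al. [9].

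Constant ratios are known for products of positive semidefinite forms on a sphere [10], which correspond to diagonal information matrices. They are also known for classical D-optimal design, where separate experiments are selected from a list [11], [12]. Theorem 5 shows that neither result extends to input design unless P = NP.

The obstacle for a matrix objective is that the least informative parameter direction moves with the input. The optimum can therefore be far smaller than the additive errors made by rounding or discretization. Theorem 1 removes this obstacle. It is a quantitative relative of the fact that locally linearly dependent operators have a linear combination of small rank [13].

We borrow several tools: barycentric spanners [14], trimming of dynamic programs [15], energy decrement arguments [16], and biased Gaussian rounding of weakly correlated solutions [17], [9]. Clifford matrices were used in a hardness reduction in [8], there for the trace norm.

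### B. Paper Structure

Section II states the problem and Section III proves the decomposition. Section IV treats fixed model order, and Section V treats arbitrary order. Section VI contains the hardness results, Section VII gives examples, and Section VIII concludes.

### C. Notation

A prime denotes transposition, $\succeq$ the semidefinite order, $|\cdot|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The identity matrix is $\mathrm{Id}$. Each occurrence of $\mathrm{poly}$ denotes a universal polynomial.

## II. Optimal Experiment Design

Stack the input samples in $u\in\mathbb R^n$. As in [1], let $F_i\in\mathbb R^{M\times n}$ map $u$ to the derivative of the prediction errors with respect to the $i$th parameter, at the nominal model. The reduced information matrix is
$$\bar I(u)=X(u)'X(u),\qquad X(u)=[F_1u,\dots,F_Nu].$$
Arbitrary matrices $F_i$ arise from time-varying or multivariable systems. All data are rational, and $L$ denotes their total bit length.

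### A. Optimality Criteria

We maximize one of
$$J_D=(\det\bar I)^{1/N},\qquad J_E=\lambda_{\min}(\bar I),\qquad J_A=N/\operatorname{Tr}(\bar I^{-1}),$$
each taken to be zero on singular matrices. The optimum is $v^\star$. An algorithm has *ratio* $\rho$ if it returns a feasible input of value at least $\rho v^\star$.

Every nonnegative concave function $J$ on the semidefinite cone is monotone and satisfies $J(\rho A)\ge\rho J(A)$ for $0\le\rho\le1$. Thus $\bar I(u)\succeq\rho\bar I(u^\star)$ gives the same ratio for all such criteria.

### B. Constraints

Let $Gu$ be the nominal noise-free output. The feasible set $\mathcal B$ is defined by
$$|u_t|\le c_t,\qquad |(Gu)_l|\le \bar c_l,\qquad |u|^2\le p_u,\qquad |Gu|^2\le p_y. \tag{1}$$
The bounds are positive, and all except the $c_t$ may be infinite. Then $\mathcal B$ is the unit ball of a norm $\|\cdot\|$, and it lies between Euclidean balls of radii $2^{\pm\mathrm{poly}(L)}$. In the *amplitude-constrained problem* only the $c_t$ are finite, and we rescale so that $\mathcal B=[-1,1]^n$.

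### C. Model Order

An instance has *order at most $\nu$* if its data include linear maps $s_t:\mathbb R^n\to\mathbb R^\nu$, depending only on $u_1,\dots,u_t$, with the following property.

> If $u^-$ is supported on times up to $t$ and $s_t(u^-)=0$, and $u^+$ is supported on times after $t$, then no row of $X(\cdot)$ and no entry of $G(\cdot)$ is nonzero at both $u^-$ and $u^+$.

This holds when $s_t$ is the state of a causal realization of the plant and its sensitivity filters, started at rest. With several input channels, list the samples one at a time and include those of the current period in the state. The example in [1] has $N=3$ and $\nu=4$.

## III. A Decomposition of the Information Matrix

Call inputs $v,w$ *orthogonal* if $X(v)'X(w)=0$. In that case $\bar I(v+w)=\bar I(v)+\bar I(w)$. Orthogonality to a given input imposes at most $N^2$ linear conditions.

We use the barycentric spanners of [14] in the following form.

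**Lemma 1.** *Given a rational linear map $A$ of rank $r$, one can compute in polynomial time points $b_1,\dots,b_r\in\mathcal B$ of bit length $\mathrm{poly}(L)$ whose images form a basis of the range of $A$, and for which*
$$Au=\sum_i\alpha_i(u)Ab_i,\qquad |\alpha_i(u)|\le3\|u\|.$$
*In particular, with $\Pi u=\sum_i\alpha_i(u)b_i$, the map $\mathrm{Id}-\Pi$ projects onto $\ker A$ and has norm at most $1+3r$.*

*Proof.* Start with scaled coordinate vectors whose images form a basis. Maximize each $\alpha_i$ over $\mathcal B$ to within a factor $2/3$. If the value found is at least 2, replace $b_i$ by the point found. By Cramer's rule this at least doubles the volume spanned by the $Ab_i$, so there are polynomially many replacements. ∎

The next theorem splits the information into a low-dimensional part and a remainder. Whatever input is being applied, a fixed fraction of an upper bound on the remainder can be added to its information without interference.

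**Theorem 1.** *For every instance there are an orthogonal projector $E$ on $\mathbb R^M$, a matrix $P\succeq0$ and a number $1\le\Gamma\le\mathrm{poly}(N)$ with the following properties. Write $Y(u)=EX(u)$, $Z(u)=X(u)-Y(u)$ and $T(u)=Z(u)'Z(u)$.*

*(a) $\bar I(u)=Y(u)'Y(u)+T(u)$, and the linear map $Y$ has rank $d\le\mathrm{poly}(N)$.*

*(b) $T(u)\preceq\|u\|^2P$ for every $u$.*

*(c) Every input is orthogonal to some $w\in\mathcal B$ with $\bar I(w)\succeq P/\Gamma$.*

*Rational $E$ and $P$ can be computed in time $2^{\mathrm{poly}(N)}\mathrm{poly}(L)$, using $\mathrm{poly}(N)$ calls to a routine that maximizes*
$$Q(u)=\operatorname{Tr}[H\bar I(u-\Pi u)] \tag{2}$$
*over $\mathcal B$ with ratio $0.6$. Here $H\succeq0$, and $\Pi$ is as in Lemma 1 with rank at most $\mathrm{poly}(N)$.*

*Proof of Theorem 1:* Put $k=N^2+1$, $r=3kN^3$ and $\kappa=2(1+3r)^2$. We choose mutually orthogonal inputs in $k$ batches, each of size at most $3N$.

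At any moment, let $K$ be the subspace of inputs orthogonal to all those chosen so far. Its codimension is at most $r$. Take $\Pi$ from Lemma 1 for a map with kernel $K$. If $u\in\mathcal B$ attains half the maximum of (2), then $v=(u-\Pi u)/(1+3r)$ lies in $K\cap\mathcal B$ and
$$\operatorname{Tr}[H\bar I(x)]\le\kappa\operatorname{Tr}[H\bar I(v)]\qquad\text{for all }x\in K\cap\mathcal B. \tag{3}$$
We call the choice of this $v$ a greedy step with weight $H$.

*One batch.* Let $S$ be the sum of the information matrices chosen in the batch, initially zero. Take greedy steps with $H$ the orthogonal projector onto $\ker S$ for as long as their value is positive. Each raises the rank of $S$, so there are at most $N$.

Afterwards $X(x)$ vanishes on $\ker S$ for all $x\in K$. We may therefore work on the range of $S$, of dimension $N_0\le N$. If $N_0=0$, end the batch; inequality (5) below is then trivial. Otherwise set $S_0=S$. For $j=1,\dots,2N$, choose $v_j$ greedily with weight $S_{j-1}^{-1}$ and put $S_j=S_{j-1}+\bar I(v_j)$.

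Let $\tau=(4(2N+1)\kappa)^{-2}$. We claim that every $x$ remaining in $K\cap\mathcal B$ satisfies
$$\bar I(x)\preceq S_{2N}/\tau. \tag{4}$$
The traces $\operatorname{Tr}[S_{j-1}^{-1}\bar I(\cdot)]$ do not depend on the parameter coordinates, so assume $S_{2N}+\bar I(x)=\mathrm{Id}$. It suffices to show that $\lambda_{\min}(S_{2N})\ge\tau$.

Suppose not. Fix $j$ and let $\lambda=\lambda_{\min}(S_{j-1})<\tau$. The inputs $x,v_j,\dots,v_{2N}$ were all available at step $j$, so (3) gives
$$(2N+1)\kappa\operatorname{Tr}[S_{j-1}^{-1}\bar I(v_j)]\ge\operatorname{Tr}[S_{j-1}^{-1}(\mathrm{Id}-S_{j-1})]\ge\frac1{2\lambda}.$$
Since $(S_{j-1}+\tau\mathrm{Id})^{-1}\succeq\frac{\lambda}{2\tau}S_{j-1}^{-1}$, we obtain
$$\frac{\det(S_j+\tau\mathrm{Id})}{\det(S_{j-1}+\tau\mathrm{Id})}\ge1+\operatorname{Tr}[(S_{j-1}+\tau\mathrm{Id})^{-1}\bar I(v_j)]\ge1+\tau^{-1/2}.$$
The product of these $2N$ ratios exceeds $(1+1/\tau)^N$. But it is at most $(1+1/\tau)^{N_0}$, because $0\preceq S_0\preceq S_{2N}\preceq\mathrm{Id}$. This proves (4).

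*Combining the batches.* Let $w_j$ be the sum of the inputs in batch $j$, divided by $3N$. Then $w_1,\dots,w_k\in\mathcal B$ are mutually orthogonal. For the final $K$, (4) gives
$$\bar I(x)\preceq(9N^2/\tau)\|x\|^2\bar I(w_j)\qquad(x\in K,\ 1\le j\le k). \tag{5}$$

Take $b_i$ and $\Pi$ for the final $K$, and let $E$ project onto the span of the columns of all $X(b_i)$. Then (a) holds with $d\le rN^2$. Since $Z(u)=Z(u-\Pi u)$,
$$T(u)\preceq\bar I(u-\Pi u)\preceq\Gamma_0\|u\|^2\bar I(w_j),\qquad \Gamma_0=9N^2(1+3r)^2/\tau.$$
Define $P_0\succeq0$ by
$$\theta'P_0\theta=\min\Big\{\sum_j\theta_j'\bar I(w_j)\theta_j:\ \sum_j\theta_j=\theta\Big\}.$$
Then $P_0\preceq\bar I(w_j)$ for each $j$. The inequality $|Z(u)\theta|^2\le k\sum_j|Z(u)\theta_j|^2$ gives (b) with $P=k\Gamma_0P_0$.

Now take any input $u$. Because $k>N^2$, there are numbers $g_j$ with $\sum|g_j|=1$ such that $w=\sum g_jw_j$ is orthogonal to $u$. Then $w\in\mathcal B$ and $\bar I(w)=\sum g_j^2\bar I(w_j)\succeq P_0/k$. This is (c) with $\Gamma=k^2\Gamma_0$.

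*Bit lengths.* As $\sqrt Q$ is a seminorm, the output of the routine can be rounded to $\mathrm{poly}(L)$ bits while keeping ratio $1/2$. Each new $v$ combines this point and the $b_i$, with coefficients solving a linear system of size at most $r$. A step therefore takes the bit length per entry, over a common denominator, from $\ell$ to $O(r(\ell+\mathrm{poly}(L)))$. There are at most $3kN$ steps. ∎

### A. Finding a Feasible Solution

Apply Lemma 1 to $Y$, obtaining $b_1,\dots,b_d$ and $\alpha=(\alpha_1,\dots,\alpha_d)$. A finite set $\mathcal L\subset\mathcal B$ is an *$(a,\gamma)$-cover* if for each $x\in\mathcal B$ some $u\in\mathcal L$ satisfies
$$\max_i|\alpha_i(u)-a\alpha_i(x)|\le\gamma,\qquad T(u)\succeq a^2T(x)-\gamma P. \tag{6}$$
A *box* is an affine image of a $d$-dimensional cube. A family of boxes in $\mathcal B$ is *$\rho$-dominating* if for every $u^\star\in\mathcal B$ it contains a point $u$ with $\bar I(u)\succeq\rho\bar I(u^\star)$.

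**Lemma 2.** *Let $1/2\le a^2\le1$, $0<\varepsilon<1/2$, $\eta=\varepsilon/4$ and $\gamma=\eta^2/(2\Gamma(1+2d))$. If $\mathcal L$ is an $(a,\gamma)$-cover, then the boxes*
$$\Big\{\frac{u+\sum_i\beta_ib_i}{1+d\gamma}:\ |\beta_i|\le\gamma\Big\},\qquad u\in\mathcal L,$$
*form an $(a^2-\varepsilon)$-dominating family.*

*Proof.* Given $u^\star$, take $w$ from Theorem 1(c) and put $x=(1-\eta)u^\star+\eta w\in\mathcal B$. Then
$$\bar I(x)\succeq(1-\eta)^2\bar I(u^\star)+\eta^2P/\Gamma.$$
Choose $u$ as in (6), and let $\tilde u=u+\sum_i(a\alpha_i(x)-\alpha_i(u))b_i$. Then $Y(\tilde u)=aY(x)$ exactly. Also $\|\tilde u-u\|\le d\gamma$, so Theorem 1(b) and the Cauchy–Schwarz inequality give $T(\tilde u)\succeq T(u)-2d\gamma P$. Hence
$$\bar I(\tilde u)\succeq a^2\bar I(x)-(1+2d)\gamma P\succeq a^2(1-\eta)^2\bar I(u^\star).$$
Dividing $\tilde u$ by $1+d\gamma\le1+\eta$ leaves a ratio of at least $a^2(1-\eta)^4\ge a^2-\varepsilon$. ∎

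It remains to optimize over a box. For each of the three criteria, the condition $J>z$ consists of at most $N$ polynomial inequalities of degree at most $2N$ in the $d$ variables $\beta_i$. Such a system can be decided on a box, and a solution approximated, in time $2^{\mathrm{poly}(N)}$ times a polynomial in the bit length and the number of digits requested [18]. We bisect on $z$.

Polynomially many digits suffice. If $v^\star>0$, the polynomial $\det\bar I$ is nonzero somewhere on any grid in $\mathcal B$ with $2N+1$ values per coordinate. Thus $2^{-\mathrm{poly}(L)}\le v^\star\le2^{\mathrm{poly}(L)}$. Moreover, the criteria are Hölder continuous on $\mathcal B$, with exponent $1/N$ and constant $2^{\mathrm{poly}(L)}$.

When constructing covers, we make a rational change of parameter coordinates so that $P$ is diagonal with entries in $\{0\}\cup[1/4,1]$. We discard the zero coordinates, on which $T$ vanishes. Then
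$$0\preceq T(u)\preceq\mathrm{Id}\preceq4P\qquad(u\in\mathcal B). \tag{7}$$

## IV. Problems with Power and Output Constraints

**Theorem 2.** *For instances of order at most $\nu$ with constraints (1), and $0<\varepsilon<1/2$, a deterministic algorithm computes a $(1-\varepsilon)$-dominating family in time $(L/\varepsilon)^{\mathrm{poly}(N,\nu)}$. Within the same bound it attains ratio $1-\varepsilon$ for each of $J_D$, $J_E$ and $J_A$.*

We use a dynamic program that measures states in the norm of the constraints. This makes its error independent of the system's gain and stability.

**Lemma 3.** *Let each coordinate of $\Psi:\mathbb R^n\to\mathbb R^k$ be a linear or quadratic form bounded by 1 in absolute value on $\mathcal B$. Let $\hat s_t$ be linear maps of rank at most $r$, where $r\ge1$, depending only on the first $t$ samples, with $\ker\hat s_t\subset\ker s_t$. Suppose that*
$$\Psi(u^-+u^+)=\Psi(u^-)+\Psi(u^+)$$
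*whenever $u^-$ is supported up to $t$, $\hat s_t(u^-)=0$, and $u^+$ is supported after $t$.*

*For $0<\gamma<1$ one can compute $\mathcal L\subset\mathcal B$ such that every point of $\Psi(\mathcal B)$ is within $\gamma$ of a point of $\Psi(\mathcal L)$ in every coordinate. The time is $(2nr/\gamma)^{O(r+k)}$ times a polynomial in the size of the data.*

*Proof.* Append the normalized powers $|u|^2/p_u$ and $|Gu|^2/p_y$ to $\Psi$. They satisfy the same hypotheses. Let $\operatorname{amp}(u)$ be the largest normalized amplitude in (1), and set $\zeta=\gamma/(Cnr^2)$ for a large constant $C$.

Take $\alpha^t$ and $\Pi_t$ from Lemma 1 for $\hat s_t$. Write
$$u=\Pi_tu+u^-+u^+,$$
where $u^-$ and $u^+$ are the parts of $u-\Pi_tu$ up to and after time $t$. Then $\hat s_t(u^-)=0$. The two parts have disjointly supported responses, so $\|u^\pm\|\le(1+3r)\|u\|$.

The input $e_tu=u-u^+$ depends only on the first $t$ samples of $u$, and agrees with them. Define the *signature* of this prefix to be $(\alpha^t(u),\Psi(e_tu))$. If $\|u\|\le2$, its coordinates are $O(r^2)$.

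*Replacing a prefix.* Suppose $\|x\|\le2$ and the signatures of $x$ and $v$ differ by at most $\zeta$ in each coordinate. Set
$$\tilde x=e_tv+x^+=x+\Pi_t(v-x)+(v-x)^-=v+(x-v)^+.$$
This input has the same prefix as $v$. Each amplitude constraint vanishes on $(v-x)^-$ or on $(x-v)^+$, and $\|\Pi_t(v-x)\|\le r\zeta$. Therefore
$$\operatorname{amp}(\tilde x)\le\max\{\operatorname{amp}(x)+r\zeta,\ \operatorname{amp}(v)\}. \tag{8}$$
Let $\psi$ be the symmetric bilinear form of a quadratic coordinate $\Psi_j$. Polarization gives $|\psi(y,z)|\le2\|y\|\|z\|$, and by hypothesis $\psi((v-x)^-,x^+)=0$. Hence
$$\Psi_j(\tilde x)-\Psi_j(x)=\Psi_j(e_tv)-\Psi_j(e_tx)+2\psi(\Pi_t(v-x),x^+)=O(r^2\zeta). \tag{9}$$
For a linear coordinate the last term is absent.

*Extending a prefix.* Choose $z^t\in\mathcal B$ that vanishes up to time $t$ and has $z^t_{t+1}$ at least half as large as possible. If $\|x\|\le2$, then
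$$x_{t+1}=(e_tx)_{t+1}+\beta z^t_{t+1},\qquad |\beta|\le4(1+3r).$$
We can round $\beta$ toward zero to a multiple of $\zeta$ by adding a multiple of $z^t$ to $x$. This preserves the prefix and changes $\operatorname{amp}$ and $\Psi$ by $O(\zeta)$.

*The algorithm.* Start with the empty prefix. Extend each stored prefix by all these values of $\beta$. Divide the bounded range of signatures at time $t+1$ into cells of side $\zeta$, and discard candidates outside it. In each cell keep the candidate whose best completion has the smallest value of $\operatorname{amp}$. That value is found by linear programming.

Fix $x\in\mathcal B$. By induction using (8) and (9), at time $t$ there is an input with a stored prefix whose amplitude is at most $1+O(tr\zeta)$ and whose value of $\Psi$ is within $O(tr^2\zeta)$ of $\Psi(x)$. The powers are among the coordinates, so its norm stays below 2, as the induction requires.

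At time $n$, divide the stored inputs by $1+O(nr^2\zeta)$ and keep those in $\mathcal B$. For large $C$ the error is at most $\gamma$. Each new sample is an affine function of earlier ones with coefficients of polynomial size, so bit lengths over a common denominator remain polynomial. ∎

*Proof of Theorem 2:* First we supply the routine for (2). Let $b_i,\alpha_i$ belong to the projection $\Pi$ in (2). Let $\hat s_t$ consist of $s_t$, the $\alpha_i$, and the matrices $X(b_i)'X(\cdot)$, all applied to the input truncated at time $t$. Its rank is at most $\nu+\mathrm{poly}(N)$. When $\hat s_t(u^-)=0$, the inputs $u^--\Pi u^-=u^-$ and $u^+-\Pi u^+$ are orthogonal. Thus $Q$ is additive as Lemma 3 requires.

Apply Lemma 1 to the identity map, and let $Q_0$ be the largest value of $Q$ at the resulting $n$ points. Then $Q_0\le\max_{\mathcal B}Q\le9n^2Q_0$. If $Q_0=0$ there is nothing to do. Otherwise Lemma 3, applied to $Q/(9n^2Q_0)$ with accuracy $1/(30n^2)$, gives ratio $0.7$.

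We can now compute the decomposition of Theorem 1. With $\alpha$ as in (6) and the normalization (7), apply Lemma 3 to $\Psi=(\alpha/3,T)$ with accuracy $\gamma/(4N)$. Since $T=\bar I-Y'Y$, we may take $\hat s_t=(s_t,Y)$ on the truncated input. The result is a $(1,\gamma)$-cover. Lemma 2 and the optimization over boxes, each with error $\varepsilon/2$, finish the proof. ∎

## V. Amplitude-Constrained Problem

In this section $\mathcal B=[-1,1]^n$ and the order is arbitrary. We describe convex programs, eigenvectors and Gaussian samples as exact. The estimates leave slack for their computation in finite precision.

**Theorem 3.** *For the amplitude-constrained problem and $0<\varepsilon<1/2$, a randomized algorithm computes a $(2/\pi-\varepsilon)$-dominating family in time $2^{\mathrm{poly}(N/\varepsilon)}\mathrm{poly}(L)$, with probability at least $2/3$. With the same bounds it attains ratio $2/\pi-\varepsilon$ for each of $J_D$, $J_E$ and $J_A$.*

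We use Nesterov's theorem [7]: for $Q\succeq0$, Gaussian sign rounding of an optimal solution of
$$\max\{\operatorname{Tr}(QU):U\succeq0,\ U_{tt}\le1\}$$
attains at least $2/\pi$ of this value in expectation. We also need a rounding that respects a prescribed mean. Put $a=\sqrt{2/\pi}$.

**Lemma 4.** *Let $0<\zeta<1$, $\Sigma\succeq0$ and $m_t^2+\Sigma_{tt}\le1$ for all $t$. There are functions $\phi_t:\mathbb R\to[-1,1]$ with Lipschitz constant at most $3/\sqrt\zeta$ such that, for $\xi\sim\mathcal N(0,\Sigma)$ and $\hat u_t=\phi_t(\xi_t)$,*
$$\mathbb E\hat u=am,\qquad \mathbb E\hat u\hat u'\succeq(1-\zeta)a^2(mm'+\Sigma).$$

*Proof.* Fix $t$ and put $\sigma=\sqrt{\Sigma_{tt}}$. If $\sigma=0$, take $\phi_t=am_t$. Otherwise define $h$ by $\int_0^he^{-z^2/2}dz=m_t$. Then $|h|<1.3$.

The function $(\int_0^he^{-z^2/2}dz)^2+e^{-h^2}$ is even, equals 1 at zero, and has nonnegative derivative for $h\ge0$. Hence $\sigma^2\le1-m_t^2\le e^{-h^2}$, and $\beta=\sigma e^{h^2/2}$ is at most $\min(1,3\sigma)$.

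With $g_0$ standard normal, set
$$\chi(z)=\mathbb E\operatorname{sgn}(h+\sqrt{1-\zeta}\,z+\sqrt\zeta\,g_0),\qquad \phi_t(z)=(1-\beta)am_t+\beta\chi(z/\sigma).$$
The range and Lipschitz bounds follow because $|\chi|\le1$ and $\chi$ is $\zeta^{-1/2}$-Lipschitz. For standard normal $g$,
$$\mathbb E\chi(g)=am_t,\qquad \mathbb E\,g\chi(g)=\sqrt{1-\zeta}\,ae^{-h^2/2}.$$
Thus $\hat u-am-\sqrt{1-\zeta}\,a\xi$ has mean zero and is uncorrelated with $\xi$. The moment bounds follow. ∎

*Proof of Theorem 3:* Repeating Nesterov's rounding supplies the routine for (2). By Section III, it suffices to construct an $(a,\gamma)$-cover under (7).

Let $\Psi=(\alpha,T)$ and $k=N+9d$. The form $|\alpha(u)|^2+\operatorname{Tr}T(u)$ is at most $k$ on the cube. Nesterov's theorem and semidefinite duality give a diagonal $\Lambda\succeq\mathrm{Id}/(10n)$ with $\operatorname{Tr}\Lambda=1$ and
$$|\alpha(u)|^2+\|Z(u)\|_F^2\le2k\,u'\Lambda u.$$
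Since $Z(u)$ has operator norm at most 1 on the cube, each coordinate of $\Psi$ is $\sqrt{8k}$-Lipschitz there for the norm $|\Lambda^{1/2}u|$.

Put $\zeta=\gamma/16$ and $\delta=\zeta^3/(144k(d+N^2))$. Cover the range of $\Psi$ by closed cubical cells of diameter at most $\zeta$. Let $T[U]$ be the linear function of a symmetric matrix $U$ with $T[uu']=T(u)$. For each cell $C$ consider the convex set
$$R_C=\{(m,U):U\succeq mm',\ U_{tt}\le1,\ (\alpha(m),T[U])\in C\}.$$
Suppose that $\Psi(x)\in C$ for some unknown $x\in\mathcal B$. Then $(x,xx')\in R_C$.

*Finding a solution with small covariance.* We search a tree of vectors $\mu$, rooted at zero. At each node, minimize over $R_C$ the Frobenius norm of
$$S=\Lambda^{1/2}(U-m\mu'-\mu m'+\mu\mu')\Lambda^{1/2}\succeq0.$$
Stop if $\|S\|_F\le\delta$, and abandon the node if $\|S\|_F>1$. Otherwise $S$ has at most $4/\delta^4$ eigenvalues above $\delta^2/2$. For the corresponding orthonormal eigenvectors $f_i$, create children $\mu\pm\tau\Lambda^{-1/2}f_i$, where $\tau=\delta^3/3$.

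Let $y=\Lambda^{1/2}(x-\mu)$. At the root $|y|\le1$. At a node with $|y|\le1$, the matrix $yy'$ is a feasible value of $S$, so the node is not abandoned. If we do not stop, first-order optimality gives $y'Sy\ge\|S\|_F^2>\delta^2$. Hence $(f_i'y)^2\ge\delta^6/8\ge\tau^2$ for some $i$, and one child decreases $|y|^2$ by at least $\tau^2$.

A search to depth $\tau^{-2}$ therefore finds a stopping node. There $\Sigma=U-mm'$ satisfies $\Lambda^{1/2}\Sigma\Lambda^{1/2}\preceq S\preceq\delta\,\mathrm{Id}$. Cells for which the search fails are discarded.

*Rounding.* Apply Lemma 4 to $(m,\Sigma)$. By the Gaussian Poincaré inequality, each coordinate of $\Psi(\hat u)$ has variance at most $72k\delta/\zeta$. With probability at least $1/2$, therefore, $|\Psi(\hat u)-\mathbb E\Psi(\hat u)|\le\zeta$. In that event, for every $x\in\mathcal B$ with $\Psi(x)\in C$,
$$|\alpha(\hat u)-a\alpha(x)|\le2\zeta,\qquad T(\hat u)\succeq a^2T(x)-3\zeta\,\mathrm{Id}.$$
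These inequalities imply (6). There are $2^{\mathrm{poly}(N/\varepsilon)}$ cells, so $\mathrm{poly}(N/\varepsilon)$ samples per cell give a cover with the required probability. ∎

### A. A Convex Relaxation for Many Parameters

For D-optimality, a different relaxation has a guarantee in time polynomial in $N$ as well.

**Theorem 4.** *For amplitude-constrained D-optimal design, there are randomized polynomial-time algorithms with ratios $c/(N^2\log2n)$ and $cN^{-C}$, where $c,C>0$ are absolute constants.*

*Proof of Theorem 4:* Assume $v^\star>0$, and let $u^\star$ be optimal. Let $W$ be an $N\times M$ standard Gaussian matrix. By rotational invariance, every $X$ of rank $N$ satisfies
$$\mathbb E\log(\det WX)^2=\log\det X'X+c_N, \tag{10}$$
where $c_N$ depends only on $N$.

Let $B_W$ have orthonormal rows and kernel $\{u:WX(u)=0\}$. It has at most $N^2$ rows. The relaxation is to maximize the concave function
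$$\Phi(U)=\mathbb E\log\det(B_WUB_W')\qquad\text{subject to }U\succeq\tfrac12\mathrm{Id},\ U_{tt}\le1.$$
The stochastic gradient $D_W=B_W'(B_WUB_W')^{-1}B_W$ has Frobenius norm at most $2N$, and the feasible set has diameter at most $2n$. So $O(n^2N^2)$ projected stochastic gradient steps give a point $U$ whose optimality gap $\Delta$ has expectation at most 1 [19].

Put $\varrho^2=(u^\star)'D_Wu^\star$. Compare $U$ with the feasible point
$$\frac{N^2U+(\mathrm{Id}+u^\star(u^\star)')/2}{N^2+1}.$$
Dropping the identity term and using the rank-one determinant formula gives
$$\mathbb E_W\log\Big(1+\frac{\varrho^2}{2N^2}\Big)\le1+\Delta. \tag{11}$$

Sample $z\sim\mathcal N(0,U)$. For fixed $W$, the vector $B_Wz$ is distributed as $gB_Wu^\star/\varrho$ plus an independent Gaussian vector, with $g$ standard normal. Given the latter vector, $\det WX(z)$ is a polynomial in $g$ of degree $N$ with leading coefficient $\varrho^{-N}\det WX(u^\star)$.

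For every complex $\omega$, the variable $|g-\omega|$ stochastically dominates $|g|$. Factoring the polynomial and using (10) and (11), we get
$$\mathbb E\log J_D(\bar I(z))\ge\log v^\star-\mathbb E\log\varrho^2+\mathbb E\log g^2\ge\log(v^\star/N^2)-O(1).$$
Since $\mathbb E\max_tz_t^2=O(\log2n)$, Jensen's inequality shows that $z/\max_t|z_t|$ has expected value at least a constant times $v^\star/(N^2\log2n)$. Its value never exceeds $v^\star$, so polynomially many repetitions give the first ratio.

For the second ratio, take $\varepsilon=1/4$ in Theorem 3. That algorithm runs in polynomial time when $\log2n$ exceeds a suitable polynomial in $N$. Otherwise the first ratio is already at least $cN^{-C}$. ∎

## VI. Limits on Approximation

**Theorem 5.** *For the amplitude-constrained problem:*

*(a) For every fixed $N$ and $\varepsilon>0$, ratio $2/\pi+\varepsilon$ is NP-hard for each of the three criteria.*

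*(b) With $N$ unrestricted, every constant ratio is NP-hard for $J_D$. For some $c>0$, no randomized polynomial-time algorithm has ratio $(\log N)^{-c}$ for large $N$, unless SAT instances of size $m$ can be decided in randomized time $m^{O(\log\log m)}$.*

*(c) With $N$ unrestricted, ratio $2^{-N^k}$ is NP-hard for $J_E$ and $J_A$, for every fixed $k$.*

*All three statements hold for single-input single-output, time-invariant FIR models with linear parametrization and time-varying bounds $c_t$. For general matrices $F_i$, (b) and (c) also hold under a single input power constraint.*

We use two published results. First, maximizing $|Fu|^2$ over the cube with ratio $2/\pi+\varepsilon$ is NP-hard [8, Theorem 1.3].

Second, the PCP and parallel repetition theorems [20], [21] give a constant $c_0>0$ with the following property. For any integer $r\ge1$, a formula of size $m$ can be converted in time $m^{O(r)}$ into a bipartite graph with edge set $\mathcal E$ and relations $R_e\subset\{1,\dots,s\}^2$, where $s=8^r$. If the formula is satisfiable, some labelling of the vertices satisfies all the relations. Otherwise every labelling satisfies at most a fraction $2^{-c_0r}$.

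*Proof of Theorem 5:* For (a), take $X(u)=\mathrm{Id}_N\otimes(Fu)$. All three criteria then equal $|Fu|^2$.

*(b)* Give each incident vertex–edge pair $(v,e)$ an input block $u_{v,e}\in\mathbb R^s$, so that $n=2s|\mathcal E|$. Let $H$ be a Hadamard matrix of order $s$, let $d_v$ be the degree of $v$, and put
$$x_v=\frac1{sd_v}H\sum_{e\ni v}u_{v,e}.$$
For each edge $e=(v,w)$ and each $\sigma\in\{\pm1\}^{s\times s}$, define
$$f_{e,\sigma}=\sum_{(i,j)\in R_e}\sigma_{ij}x_{v,i}x_{w,j}=\sum_{i=1}^sx_{v,i}y_i,$$
where each $y_i$ is linear in $u$. Starting from the $1\times1$ matrix $C_0=0$, set
$$C_i=\begin{bmatrix}C_{i-1}&x_{v,i}\mathrm{Id}\\ y_i\mathrm{Id}&-C_{i-1}\end{bmatrix}.$$
The matrix $C_s$ is linear in $u$, and induction gives $C_s^2=f_{e,\sigma}\mathrm{Id}$.

Let $X(u)$ be block diagonal, with one such block for each $(e,\sigma)$. Then $N=|\mathcal E|2^{s^2+s}$, and $J_D$ is the geometric mean of the numbers $|f_{e,\sigma}|$.

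Given a labelling that satisfies every edge, let $u_{v,e}$ be the row of $H$ indexed by the label of $v$. Each $x_v$ is then the corresponding coordinate vector, and $J_D=1$.

Now suppose the formula is unsatisfiable, and take any $u$ with $|u|^2\le n$. Then $\sum_vd_v|x_v|^2\le2|\mathcal E|$, so the geometric mean of $|x_v||x_w|$ over the edges is at most 1. If some $x_v$ vanishes, then $J_D=0$. Otherwise put $p_v(i)=x_{v,i}^2/|x_v|^2$. The arithmetic–geometric mean inequality gives
$$J_D^2\le\mathbb E_{e,\sigma}\frac{f_{e,\sigma}^2}{|x_v|^2|x_w|^2}=\mathbb E_e\sum_{(i,j)\in R_e}p_v(i)p_w(j)\le2^{-c_0r}.$$
The last expectation is the expected fraction of edges satisfied by independent labels drawn from the $p_v$, which justifies the final inequality.

Constant $r$ proves the first claim. For the second, take $r=\lceil\frac16\log_2\log_2m\rceil$. The instance has size $m^{O(\log\log m)}$, and the gap $2^{c_0r/2}$ exceeds a fixed positive power of $\log N$.

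*(c)* We reduce from positive one-in-three SAT, which is NP-complete [22]. Use one input $u_i$ per variable and an additional input $u_0$. Associate a pair of linear forms $(\ell_1,\ell_2)=(u_i,u_i-u_0)$ with each variable, and $(u_0,u_i+u_j+u_l-u_0)$ with each clause. For a large integer $K$, let $X(u)$ have one diagonal block
$$\begin{bmatrix}u_0&K\ell_1&0\\0&Ku_0&K\ell_2\\0&0&u_0\end{bmatrix}$$
for each pair. The upper right entry of its inverse is $K\ell_1\ell_2/u_0^3$.

A satisfying assignment with $u_0=1$ makes every product $\ell_1\ell_2$ zero. Each inverse block then has Frobenius norm at most 2, so $J_A\ge J_E\ge1/4$.

Suppose there is no satisfying assignment. If $u_0=0$, both criteria vanish. Otherwise some pair has $|\ell_1\ell_2|\ge u_0^2/32$. Indeed, if not, each $u_i/u_0$ is within $1/16$ of 0 or 1, and rounding satisfies every clause. For $|u|^2\le n$ it follows that $J_E\le n(32/K)^2$ and $J_A\le NJ_E$. A value of $K$ with polynomially many bits gives the stated gap.

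In (b) and (c), the good input lies in the cube and the upper bound holds on the ball $|u|^2\le n$. This proves the assertion about power constraints.

*Reduction to FIR models.* Take any instance on the cube, index rows and columns from zero, and let $0<\rho<1$. Use times $0,\dots,nM-1$ and the model $y=\sum_i\theta_i(f_i*u)+e$, with white noise $e$ and
$$f_i(jM+l)=\rho^{\,n-1-j}(F_i)_{l,\,n-1-j}\qquad(0\le j<n,\ 0\le l<M).$$
Set $c_{jM}=\rho^{-j}$, and $c_t=\rho$ at all other times. Write $u_{jM}=\rho^{-j}x_j$, so that $x$ ranges over the cube.

These samples contribute to the $i$th sensitivity at time $pM+l$ the amount
$$\rho^{\,n-1-p}\sum_{j\le p}(F_i)_{l,\,n-1-p+j}\,x_j.$$
For $p=n-1$ this is $(F_ix)_l$. The earlier outputs, and the contributions of all other samples, have magnitude at most $\rho2^{\mathrm{poly}(L)}$.

The new sensitivity matrix is thus $X(x)$, padded with zero rows, plus an error of norm at most $\rho2^{\mathrm{poly}(L)}$. By the continuity bound and the lower bound on $v^\star$ in Section III-A, a choice $\rho=2^{-\mathrm{poly}(L)}$ preserves each gap up to a factor arbitrarily close to 1. The number of parameters is unchanged. ∎

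## VII. Illustrative Examples

**Example 1: the relaxation of [1] has unbounded gap.** Take the FIR model with $N=n$ free taps and $|u_t|\le1$. Then $X(u)$ is triangular with diagonal $u_1$, so the D-optimal value is 1. The relaxed point $U=\mathrm{Id}$ gives the information matrix $\operatorname{diag}(n,n-1,\dots,1)$, of value $(n!)^{1/n}$. This exceeds $\pi/2$ already at $n=3$ and grows like $n/e$. Replacing $F_i$ by $F_i+F_1$ for $i>1$ preserves both determinants and meets the requirement $F_i'F_i\succ0$ in [1].

**Example 2: binary inputs are insufficient.** Let
$$X(u)=\begin{bmatrix}u_1&Ku_2\\0&u_1\end{bmatrix}.$$
On the square, the E-optimal value is 1, attained at $(1,0)$. Every binary input has value at most $K^{-2}$. No sign rounding can therefore prove Theorem 3.

**Example 3: exact optimization is hard at fixed order.** Given positive integers $z_1,\dots,z_m$, consider
$$y_t=\theta_1u_t+\theta_2z_tu_0+e_t,\qquad t=1,\dots,m,$$
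with all inputs in $[-1,1]$. This time-varying model has $N=2$ and $\nu=1$. With $x=(u_1,\dots,u_m)$,
$$\det\bar I=u_0^2\big(|x|^2|z|^2-(z'x)^2\big).$$
The maximum equals $m|z|^2$ exactly when the $z_t$ can be partitioned into two sets of equal sum. Thus Theorem 2 cannot be improved to exact polynomial-time optimization unless P = NP.

## VIII. Conclusions

For a fixed model order and number of parameters, a single input can be optimized to any relative accuracy in polynomial time, including under symmetric output limits. For the amplitude-constrained problem of arbitrary order, the constant $2/\pi$ proposed in [1] is the correct threshold when $N$ is fixed, although a different algorithm is needed to approach it. When $N$ grows, every constant ratio becomes NP-hard.

The polynomials in the exponents of Theorems 2 and 3 are large, and we make no claim of practical efficiency. Asymmetric amplitude limits are not covered, and the FIR hardness result uses bounds that vary over a wide range. For D-optimality with many parameters, the gap between the ratios $N^{-O(1)}$ and $(\log N)^{-c}$ remains open.

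## References

[1] I. R. Manchester, "Input design for system identification via convex relaxation," arXiv:1009.5614, 2010.

[2] G. C. Goodwin and R. L. Payne, *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press, 1977.

[3] H. Jansson and H. Hjalmarsson, "Input design via LMIs admitting frequency-wise model specifications in confidence regions," *IEEE Trans. Automat. Control*, 2005.

[4] J. Maidens and M. Arcak, "Semidefinite relaxations in optimal experiment design with application to substrate injection for hyperpolarized MRI," arXiv:1510.00455.

[5] S. Tu, R. Boczar, A. Packard and B. Recht, "Non-asymptotic analysis of robust control from coarse-grained identification," arXiv:1707.04791.

[6] S. Cheong and I. R. Manchester, "Input design for model discrimination and fault detection via convex relaxation," arXiv:1310.7262.

[7] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

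[8] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[9] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva and D. Thiruvenkatachari, "Near-optimal approximation algorithm for simultaneous Max-Cut," arXiv:1801.04497.

[10] C. Yuan and P. A. Parrilo, "Semidefinite relaxations of products of nonnegative forms on the sphere," arXiv:2102.13220.

[11] A. Nikolov, "Randomized rounding for the largest simplex problem," arXiv:1412.0036.

[12] M. Singh and W. Xie, "Approximation algorithms for D-optimal design," arXiv:1802.08372.

[13] M. Brešar and P. Šemrl, "On locally linearly dependent operators and derivations," *Trans. Amer. Math. Soc.*, 1999.

[14] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, 2008.

[15] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, 1975.

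[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[18] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, 1992.

[19] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[21] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[22] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. STOC*, 1978.
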